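# Fenchel-Conjugate Energies Extend H-Duality to Adaptive Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

H-duality turns a method that reduces function values into one that reduces the gradient norm by reading its stepsizes backwards. It is defined only for stepsizes fixed in advance, and the energy certifying the dual method refers to that method's last iterate. We ask what the dual method dissipates at the moment it takes a step, and whether a method that chooses its steps while running has an H-dual. We show that the dual method dissipates the Fenchel conjugate of the primal energy. This energy depends only on the current state, and it lets any descent step be dualized by applying it to a linearly tilted objective. We obtain three new methods. The first is a line-search method with exactly the guarantee of OGM-G and no knowledge of the smoothness constant. The second is a universal method with explicit steps and the optimal exponent for Hölder-smooth functions in $\ell_q$ norms. The third is a Sinkhorn-type method whose marginal error is $O(1/N)$, with no dependence on the size of the scaling factors.

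## 1 Introduction

The optimized gradient method OGM [15] reduces the value of a smooth convex function, and OGM-G [16] reduces its gradient norm with the same constant. Kim, Ozdaglar, Park and Ryu [17] showed that this is an instance of a general correspondence, H-duality. If a fixed-step method has a function-value proof of a standard form, then the method with the anti-transposed stepsize matrix has a gradient-norm proof. Their argument is a congruence between two quadratic forms, and they found no connection with Fenchel duality.

The two sides of this correspondence are not equally flexible. The primal side has an energy that depends on the current state, so one can insert a line search, backtracking or a problem-specific update and check the effect one step at a time. The dual energy involves an iterate that has not yet been computed. Moreover, a method with a line search has no stepsize matrix until it has finished, so its reversal is undefined. What, then, is the H-dual of such a method?

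**Contribution.** For every method covered by the rate guarantee of [17], we show that the H-dual dissipates the Fenchel conjugate of the primal energy, recentered at the current iterate (Theorem 1). This gives an H-duality theorem that allows adaptive weights and arbitrary descent steps (Theorem 2). We apply these results to exact line search (Corollary 1), backtracking (Theorem 3) and matrix scaling (Theorem 4). Theorem 3 removes the subproblem oracle that Pelleriti et al. [25] identify as the main remaining issue in non-Euclidean gradient minimization.

### 1.1 Preliminaries and notation

Throughout, $f\colon\mathbb R^d\to\mathbb R$ is convex and differentiable, $f_\star=\inf f>-\infty$, and $f^*$ is its Fenchel conjugate. Primal iterates are $x_k$, dual iterates are $y_k$, and $\Delta=f(y_0)-f_\star$. A minimizer $x_\star$ is assumed only for statements about primal methods. Norms are Euclidean or Frobenius unless specified.

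An $N$-step fixed-step first-order method (FSFOM) with coefficients $H=\{h_{k,i}\}$ is
$$x_{k+1}=x_k-\frac1L\sum_{i=0}^k h_{k+1,i}\nabla f(x_i),\qquad k=0,\dots,N-1 .$$
Its *H-dual* uses $h_{N-i,N-1-k}$ in place of $h_{k+1,i}$.

For $p\in\mathbb R^d$, define the *tilt* $f_p=f-\langle p,\cdot\rangle$ and its optimality gap
$$G(y,p)=f_p(y)-\inf f_p=f(y)+f^*(p)-\langle p,y\rangle .$$
Thus $G(y_0,0)=\Delta$. When $f$ is $1$-smooth, also write
$$y^+=y-\nabla f(y),\qquad \widehat G(y,p)=G(y,p)-\tfrac12\|\nabla f(y)-p\|^2 .$$

**Lemma 1.** *Let $G(y,p)<\infty$, $\tau\in[0,1]$ and $p'=p+\tau(\nabla f(y)-p)$. Then $G(y,p')\le(1-\tau)G(y,p)$. If $f$ is $1$-smooth, the same inequality holds for $\widehat G$, and $\widehat G\ge0$.*

*Proof.* The function $G(y,\cdot)$ is convex and vanishes at $\nabla f(y)$. If $f$ is $1$-smooth, then $f^*$ is $1$-strongly convex, so $\widehat G(y,\cdot)$ has the same two properties. One gradient step on $f_p$ shows $\widehat G\ge0$. ∎

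### 1.2 Prior works

The Lyapunov analyses of OGM-G in [8, 17, 20] compare each iterate with the final one. Mirror duality [18] extends H-duality to non-Euclidean fixed-step methods. It already measures stationarity by a conjugate regularizer and maintains a running combination of gradients. More recent work treats general certificates [26, 29] and momentum forms of H-duals [27], again for fixed steps. In control theory, Goebel, Teel, Hu and Lin [12] showed that conjugating a convex Lyapunov function of a linear differential inclusion gives one for the transposed inclusion. Theorem 1 is a nonlinear counterpart of that idea.

Drori and Taylor [9] gave a line-search method with the exact rate of OGM, and Corollary 1 is its dual. For quadratics, averaging gradients is familiar as residual smoothing [30]. Parameter-free gradient minimization with the optimal order is known for smooth problems [11, 19], including higher-order ones [14]. The approach of [14, 19] solves a sequence of regularized problems, following [1].

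For Hölder-smooth functions in $\ell_q$, Pelleriti et al. [25] give two methods. Their mirror-dual method has simple steps, but its exponent is suboptimal unless the gradient is Lipschitz. Their regularization method has the optimal exponent, but it takes the smoothness parameters as inputs and solves a multi-center subproblem exactly at each step. We discuss matrix scaling in Section 4.

## 2 Conjugate energies

In Sections 2.1–2.3, $f$ is $1$-smooth. The general case follows by considering $f/L$.

### 2.1 OGM-G as descent on a moving tilt

Let $\theta_0=1$, $\theta_k^2-\theta_k=\theta_{k-1}^2$ for $0<k<N$, and $\theta_N^2-\theta_N=2\theta_{N-1}^2$, taking positive roots. Theorem 1 below shows that OGM-G can be written, with $p_{-1}=0$, as
$$p_k=p_{k-1}+\frac{\nabla f(y_k)-p_{k-1}}{\theta_{N-k}},\qquad y_{k+1}=y_k-\nabla f_{p_k}(y_k)-2\theta_{N-k-1}\,p_k . \tag{1}$$
It also shows that the following quantity is nonincreasing:
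$$\frac{\widehat G(y_k,p_k)}{2\theta_{N-k-1}^2}+\frac12\|p_k\|^2 .$$

The method starts with zero tilt and gap $\Delta$. Since $\theta_0=1$, it ends with tilt $p_N=\nabla f(y_N)$ and zero gap. So OGM-G gradually tilts the objective until its iterate is an exact minimizer, and the energy bounds how much tilt this takes.

### 2.2 Conjugacy theorem

Fix $N\ge1$ and weights $0=u_{-1}<u_0\le\dots\le u_N$, and put $a_k=u_k-u_{k-1}$. Write
$$[\![x,y]\!]=f(y)-f(x)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\le0 .$$
The primal condition of [17] is
$$u_N(f(x_N)-f_\star)\le\tfrac12\|x_0-x_\star\|^2+\sum_{k=0}^{N-1}u_k[\![x_k,x_{k+1}]\!]+\sum_{k=0}^Na_k[\![x_\star,x_k]\!]. \tag{C1}$$
The function values cancel, and (C1) is required to hold with $x_0,x_\star,\nabla f(x_0),\dots,\nabla f(x_N)$ treated as arbitrary vectors.

Let $e$ be the first unit vector of $\mathbb R^m$. Call $b_0,\dots,b_N\in\mathbb R^m$ *admissible* if
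$$\langle b_k,e\rangle=a_k\ \ (k\le N),\qquad \|b_k\|^2=2u_k\ \ (k<N),\qquad \|b_N\|^2=u_N .$$
Consider two recursions with states $Z_k,P_k\in\mathbb R^{d\times m}$, where $Z_{-1}=x_0e^\top$, $P_{-1}=0$ and $p_k=P_ke$:
$$\hat x_k=\frac{u_{k-1}x_{k-1}^++Z_{k-1}b_k}{u_k},\qquad Z_k=Z_{k-1}-\nabla f(x_k)b_k^\top, \tag{P}$$
$$P_k=P_{k-1}+\frac{(\nabla f(y_k)-p_{k-1})b_{N-k}^\top}{u_{N-k}},\qquad \hat y_{k+1}=y_k^++p_k-P_kb_{N-k-1}. \tag{D}$$
The hatted points are proposals. The *fixed-step runs* take $x_k=\hat x_k$ and $y_k=\hat y_k$. OGM is the case $m=1$, $b_k=a_k$ and $u=(2\theta_0^2,\dots,2\theta_{N-1}^2,\theta_N^2)$, for which (D) is (1).

Let $F=(f^*-\frac12\|\cdot\|^2)^*$, the convex function whose Moreau envelope is $f$. For a weight $u>0$ and a center $y$, define the convex function
$$E_{u,y}(\xi,Z)=F(y^++\xi)-F(y^+)-\langle\nabla f(y),\xi\rangle+\frac{\|Z\|^2}{2u}.$$
For $0\le k<N$, the primal and dual energies are
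$$\Phi_k=u_k\,E_{u_k,x_\star}\big(x_k^+-x_\star,\ Z_k-x_\star e^\top\big),$$
$$\Gamma_k=\frac1{u_{N-1-k}}\,E^*_{u_{N-1-k},\,y_k}\big(p_k-\nabla f(y_k),\ P_k\big).$$
For OGM, $\Phi_k$ is the known energy of [24]. The dual energy involves neither $y_N$ nor a minimizer.

**Theorem 1.**

*(a) An FSFOM satisfies (C1) if and only if it is the fixed-step run of (P) for some $m$ and some admissible $b_0,\dots,b_N$. Its H-dual is then the fixed-step run of (D).*

*(b) Let the $b_k$ be admissible. Every run of (P) with $\langle\nabla f(x_k),x_k-\hat x_k\rangle\le0$ for $1\le k\le N$ satisfies*
$$u_N(f(x_N)-f_\star)\le\Phi_{N-1}\le\dots\le\Phi_0\le\tfrac12\|x_0-x_\star\|^2 .$$
*Every run of (D) with $\langle\nabla f_{p_{k-1}}(y_k),y_k-\hat y_k\rangle\le0$ for $1\le k\le N$ satisfies*
$$\tfrac12\|\nabla f(y_N)\|^2\le\Gamma_{N-1}\le\dots\le\Gamma_0\le\Delta/u_N .$$

The H-dual does not solve the Fenchel dual problem, in agreement with [17]. The conjugacy holds between the two energies.

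### 2.3 Proof outline of Theorem 1

Expanding (C1) shows that it asks for a certain matrix to be a Gram matrix, which produces the vectors $b_k$. Pairing the state of (P) at time $k$ with the state of (D) at time $N-1-k$ gives a telescoping identity, which says that the two methods are anti-transposes. Computing the conjugate gives
$$\Gamma_k=\frac{\widehat G(y_k,p_k)}{u_{N-1-k}}+\frac12\|P_k\|^2. \tag{2}$$
Each dual step then needs one cocoercivity inequality and Lemma 1. Appendix A contains the full proof.

### 2.4 Application: OGM-G with line search

The dual condition in Theorem 1(b) holds whenever $y_k$ minimizes $f_{p_{k-1}}$ over a convex set containing $\hat y_k$. This suggests the following method, with $p_{-1}=0$:
$$\begin{aligned}
p_k&=p_{k-1}+(\nabla f(y_k)-p_{k-1})/\theta_{N-k},\\
d_k&=\nabla f(y_k)+(2\theta_{N-k-1}-1)p_k,\\
y_{k+1}&\in\operatorname{argmin}\{f(y)-\langle p_k,y\rangle : y\in y_k+\mathbb Rd_k\}.
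\end{aligned}\tag{LS-G}$$
Its only parameter is $N$.

**Corollary 1.** *The minima in (LS-G) are attained. For every $L$ such that $f$ is $L$-smooth,*
$$\frac1{2L}\|\nabla f(y_N)\|^2\le\frac{f(y_0)-f_\star}{\theta_N^2}.$$

*Proof.* By Lemma 1 and induction, every $f_{p_k}$ is bounded below. With $g=\nabla f(y_k)$ and $\tau=1/\theta_{N-k}$, we have $f_{p_k}=\tau f_g+(1-\tau)f_{p_{k-1}}$. On a half-line from $y_k$, the convex function $f_g$ either tends to infinity or is constant. In the first case, $f_{p_k}$ tends to infinity too. In the second, $f_{p_k}$ is affine and bounded below there, so it is smallest at $y_k$. This proves attainment.

Replacing $f$ by $f/L$ leaves the iterates unchanged, so assume $L=1$. Then $\hat y_{k+1}=y_k-d_k$ lies on the search line, and Theorem 1(b) applies. ∎

Ordinary conjugate gradients do not have such a guarantee. Consider the standard $4$-smooth chain
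$$f(z)=\tfrac12\sum_{i=1}^N(z_i-z_{i+1})^2+\tfrac12z_{N+1}^2-z_1 .$$
Started from $0$, the $k$th conjugate gradient iterate is $z_i=\max\{k+1-i,0\}$. Its gradient has norm $1$ for every $k\le N$, whereas $\Delta=(N+1)/2$. The squared gradient norm is therefore of order $L\Delta/N$.

## 3 H-duality for adaptive methods

We now drop smoothness, Euclidean geometry and preset weights.

### 3.1 Adaptive H-duality theorem

Let $\Psi\colon\mathbb R^d\to[0,\infty]$ be convex with $\Psi(0)=0$, and differentiable at the points where it is evaluated below. Write $D_\Psi(p',p)=\Psi(p')-\Psi(p)-\langle\nabla\Psi(p),p'-p\rangle$.

The primal scheme starts from $u_0=0$ and $S_0=0$. It chooses $a_k>0$ and sets
$$u_k=u_{k-1}+a_k,\quad \hat x_k=\frac{u_{k-1}x_{k-1}+a_k(x_0-\nabla\Psi(S_{k-1}))}{u_k},\quad S_k=S_{k-1}+a_k\nabla f(\hat x_k).$$
It then moves to any point $x_k$, gaining $\delta_k=f(\hat x_k)-f(x_k)$.

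The dual scheme starts from $u_0=U>0$ and $p_0=0$. It chooses $a_k\in(0,u_{k-1})$ and sets
$$u_k=u_{k-1}-a_k,\quad \hat y_k=y_{k-1}-a_k\nabla\Psi(p_{k-1}),\quad p_k=p_{k-1}+\frac{a_k}{u_{k-1}}\big(\nabla f(\hat y_k)-p_{k-1}\big).$$
It then moves to any point $y_k$, gaining $\delta_k=f_{p_k}(\hat y_k)-f_{p_k}(y_k)$.

With $\Psi=\frac12\|\cdot\|^2$, preset weights and unit gradient steps, these are (P) and (D) with $m=1$ and $b_k=a_k$, up to indexing. In general, every choice may depend on what has been observed. The dual scheme commits only to the total weight $U$, which it counts down.

**Theorem 2.** *After any number $N\ge1$ of steps, the two schemes respectively satisfy*
$$u_N(f(x_N)-f_\star)\le\Psi^*(x_0-x_\star)+\sum_{k=1}^N\big(D_\Psi(S_k,S_{k-1})-u_k\delta_k\big), \tag{3}$$
$$\frac{G(y_N,p_N)}{u_N}+\Psi(p_N)\le\frac\Delta U+\sum_{k=1}^N\Big(D_\Psi(p_k,p_{k-1})-\frac{\delta_k}{u_k}\Big). \tag{4}$$

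Inequality (3) is the classical estimate-sequence or linear-coupling argument [3, 22], included for comparison. The new statement is (4).

*Proof.* For (3), let $g=\nabla f(\hat x_k)$. By convexity,
$$\begin{aligned}u_k(f(\hat x_k)-f_\star)-u_{k-1}(f(x_{k-1})-f_\star)&\le\langle g,u_k\hat x_k-u_{k-1}x_{k-1}-a_kx_\star\rangle\\&=\langle S_k-S_{k-1},\,x_0-x_\star-\nabla\Psi(S_{k-1})\rangle .\end{aligned}$$
Sum over $k$ and use $\langle S_N,x_0-x_\star\rangle-\Psi(S_N)\le\Psi^*(x_0-x_\star)$.

For (4), Lemma 1 and then convexity of $f_{p_{k-1}}$ give
$$\frac{G(\hat y_k,p_k)}{u_k}\le\frac{G(\hat y_k,p_{k-1})}{u_{k-1}}\le\frac{G(y_{k-1},p_{k-1})}{u_{k-1}}-\langle\nabla\Psi(p_{k-1}),p_k-p_{k-1}\rangle .$$
Substitute $G(\hat y_k,p_k)=G(y_k,p_k)+\delta_k$ and sum over $k$. ∎

For $\Psi=\frac12\|\cdot\|^2$, the summands in (3) and (4) are $u_k\omega_k$ and $\omega_k/u_k$, where
$$\omega_k=\frac{a_k^2}{2u_k}\|\nabla\varphi(\hat z)\|^2-\delta_k$$
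and $(\varphi,\hat z)$ is $(f,\hat x_k)$ or $(f_{p_k},\hat y_k)$, respectively. Both schemes are thus governed by the same sufficient-decrease test $\omega_k\le0$, with the reciprocal weights characteristic of H-duality. A descent routine that passes this test on all tilts of $f$ serves both schemes.

### 3.2 Application: a universal method in general norms

Let $\|\cdot\|$ now be any norm for which there are $s\in(1,2]$ and $C\ge1$ such that $\Psi=\|\cdot\|_*^s$ is differentiable and
$$D_\Psi(p+z,p)\le C\|z\|_*^s\qquad\text{for all }p,z .$$
Put $\sigma=s/(s-1)$. By the standard uniform smoothness inequalities, this covers $\ell_q$ for $1<q<\infty$, with $\sigma=\max\{2,q\}$ and $C=\max\{2,1/(q-1)\}$. Let $r^\sharp$ denote a unit vector with $\langle r,r^\sharp\rangle=\|r\|_*$. In $\ell_q$, both $r^\sharp$ and $\nabla\Psi$ have closed forms.

**Method (U-G).** The inputs are $y_0$, an accuracy $\varepsilon>0$ and a positive bound $\bar\Delta\ge\Delta$. Set
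$$\eta=\tfrac12(\varepsilon/2)^s,\qquad U=\bar\Delta/\eta,\qquad t(u)=1+\log(U/u).$$
Start from $(y,p,u,\tau)=(y_0,0,U,\frac12)$ and repeat the following *trial*.

1. Set $\hat y=y-\tau u\nabla\Psi(p)$. If $\|\nabla f(\hat y)\|_*\le\varepsilon$, return $\hat y$.
2. With $r=\nabla f(\hat y)-p$ and $c=C\|\tau r\|_*^s$, set
$$p'=p+\tau r,\qquad u'=(1-\tau)u,\qquad y'=\hat y-\frac{2uc}{\|r\|_*}\,r^\sharp .$$
3. Accept the trial if
$$\frac{f_{p'}(\hat y)-f_{p'}(y')}{u'}\ge c-\frac\eta{t(u)}+\frac\eta{t(u')} .$$
On acceptance, replace $(y,p,u,\tau)$ by $(y',p',u',\min\{2\tau,\frac12\})$. Otherwise halve $\tau$.

A trial costs one gradient and two function values. The use of a tolerance in the backtracking test comes from Nesterov's universal method [23].

**Theorem 3.** *Suppose that for some $L>0$ and $\nu\in(0,1]$,*
$$f(z)\le f(y)+\langle\nabla f(y),z-y\rangle+\frac L{1+\nu}\|z-y\|^{1+\nu}\qquad\text{for all }y,z. \tag{5}$$
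*Then (U-G) returns a point with $\|\nabla f\|_*\le\varepsilon$ within*
$$O\bigg(1+\Big(\frac{L\bar\Delta^{\nu}}{\varepsilon^{1+\nu}}\Big)^{\gamma}\bigg)\ \text{trials},\qquad \gamma=\frac{\sigma}{\sigma\nu+1+\nu}.$$
*The hidden constant depends only on $\nu$, $s$ and $C$.*

The proof is in Appendix B. The method knows neither $L$ nor $\nu$, and $f$ need not have a minimizer.

To compare with [25], suppose $\|x_0-x_\star\|\le R$ in $\ell_q$. The classical tuned method of [21] gives $f(x_T)-f_\star=O(LR^{1+\nu}T^{-1/\gamma})$. Run it until this bound is at most $\bar\Delta=\varepsilon R$, and then run (U-G). The total cost is $O(1+(LR^\nu/\varepsilon)^\gamma)$. This equals the bound of [25, Theorem 5.3], with no multi-center subproblem, and matches the high-dimensional lower bound of [7, Corollary 2] up to logarithms.

## 4 New method for matrix scaling: (Sinkhorn-G)

Let $K$ be a nonnegative matrix with total mass $1$ and no zero row or column. We index vectors by the disjoint union of its rows and columns. Let $\mu>0$ list the target row and column sums, each part summing to $1$. Let $\rho(y)$ list the row and column sums of the scaled matrix $(K_{ij}e^{y_i+y_j})$. Then
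$$f(y)=\sum_{i,j}K_{ij}e^{y_i+y_j}-\langle\mu,y\rangle\qquad\text{has}\qquad\nabla f(y)=\rho(y)-\mu .$$
We assume only that some nonnegative matrix $\pi$ with marginals $\mu$ is supported within the support of $K$. An exact scaling need not exist.

This $f$ is not $L$-smooth for any $L$. However, tilting it by $p$ simply changes the target to $w=\mu+p$, so scaling steps apply to every tilt. We use the damped simultaneous step
$$T_w(y)=y+\log\frac{2w}{w+\rho(y)},$$
where operations on vectors are coordinatewise. Start from $y_0=T_\mu(0)$ and $w_0=\mu$. For $k=1,\dots,N$, put $n=N+2-k$ and set
$$\begin{aligned}
\hat y_k&=y_{k-1}+\frac n{288}\min\Big\{\log\frac\mu{w_{k-1}},\ \frac{28}{N+1}\Big\},\\
w_k&=w_{k-1}+\frac2{n+1}\big(\rho(\hat y_k)-w_{k-1}\big),\\
y_k&=T_{w_k}(\hat y_k).
\end{aligned}\tag{Sinkhorn-G}$$
Each iteration computes the row and column sums once.

**Theorem 4.** *Let $\Delta_K=f(0)-f_\star$, and let $K_{\min}$ be the smallest positive entry of $K$. Then $\Delta_K\le\log(1/K_{\min})$, and for $N\ge27$,*
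$$\|\rho(y_N)-\mu\|_1\le\frac{31\Delta_K+72}{N+1}.$$

The proof, given in Appendix C, applies Theorem 2 with a clipped entropy as $\Psi$.

Under the same assumption, the standard bound for Sinkhorn's algorithm is $O(\Delta_K/\varepsilon^2)$ iterations [4, 5]. Theorem 4 gives $O((1+\Delta_K)/\varepsilon)$. The faster first-order rates in [2, 10, 28] depend on the size of the scaling factors, the dimension or the structure of the instance. Limiting coordinatewise movement in order to accelerate scaling already appears in [2].

Two other approaches should be distinguished from ours. Box-simplex methods [13] give accelerated rates, with polylogarithmic overhead, for related regularized transport problems. Second-order methods [2, 6] have better dependence on $\varepsilon$ but solve linear systems. We know of no earlier bound of the form in Theorem 4 for a method that uses only row and column sums.

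## 5 Conclusion

The H-dual of an accelerated method dissipates the conjugate of the primal energy. To dualize an adaptive method, one counts its weight down and applies its descent step to the objective tilted by a running average of gradients.

Two limitations remain. Theorem 1 concerns certificates of the form (C1), and we do not know whether the general certificates of [26] have conjugate energies. Also, the dual scheme fixes $U$ in advance, so it is not an anytime method.

## A Proof of Theorem 1

**The normal form.** Write $g_k=\nabla f(x_k)$ and $a=(a_0,\dots,a_N)^\top$. For an FSFOM, $x_0$ cancels from the left side of the following identity, which therefore defines scalars $B_{kj}$ for $j<k$:
$$u_{k-1}x_{k-1}^++a_kx_0-u_kx_k=\sum_{j<k}B_{kj}g_j . \tag{6}$$
Complete $B$ symmetrically, with $B_{kk}=2u_k$ for $k<N$ and $B_{NN}=u_N$. The right side of (C1) minus its left side equals
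$$\tfrac12\|x_0-x_\star\|^2+\sum_k\langle g_k,u_{k-1}x_{k-1}^++a_kx_\star-u_kx_k\rangle+\tfrac12\sum_kB_{kk}\|g_k\|^2 .$$
By (6), this is
$$\tfrac12\Big\|x_0-x_\star-\sum_ka_kg_k\Big\|^2+\tfrac12\sum_{j,k}(B-aa^\top)_{jk}\langle g_j,g_k\rangle .$$
Hence (C1) holds exactly when $B-aa^\top$ is the Gram matrix of some vectors $b_k'$. Equivalently, $B$ is the Gram matrix of admissible vectors $b_k=(a_k,b_k')$. With $B_{kj}=\langle b_k,b_j\rangle$, equation (6) reads $x_k=\hat x_k$. This proves the first assertion of (a).

**Anti-transposition.** Consider the fixed-step runs, and treat the primal gradients $g_k$ and the dual gradients $\tilde g_k$ as arbitrary vectors. The primal increments do not depend on $x_0$, so take $x_0=0$ and $x_{-1}^+=0$. For $-1\le k\le N-1$, define
$$J_k=\langle x_k^+,\tilde g_{N-1-k}-p_{N-1-k}\rangle+\langle Z_k,P_{N-1-k}\rangle .$$
Fix $0\le k\le N$, and put $l=N-k$ and $r=\tilde g_l-p_{l-1}$. By (D), $\tilde g_l-p_l=(u_{k-1}/u_k)r$ and $P_l=P_{l-1}+rb_k^\top/u_k$. Using (P), we get
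$$J_{k-1}=\langle x_k,\tilde g_l-p_{l-1}\rangle+\langle Z_{k-1},P_{l-1}\rangle .$$
In particular, $J_{-1}=0$ and $J_{N-1}=\langle x_N,\tilde g_0\rangle$.

For $k<N$, substitute $x_k^+=x_k-g_k$ and $Z_k=Z_{k-1}-g_kb_k^\top$ into $J_k$. Since $y_l-y_{l-1}=-(\tilde g_{l-1}-p_{l-1})-P_{l-1}b_k$, we obtain
$$J_k-J_{k-1}=\langle x_k,\tilde g_{l-1}-\tilde g_l\rangle+\langle g_k,y_l-y_{l-1}\rangle .$$
Summing over $k$ gives
$$\sum_{k=0}^{N-1}\langle x_{k+1}-x_k,\tilde g_{N-1-k}\rangle=\sum_{k=0}^{N-1}\langle g_k,y_{N-k}-y_{N-k-1}\rangle .$$
Comparing the coefficients of each $g_i$ yields $y_{k+1}-y_k=-\sum_{i\le k}h_{N-i,N-1-k}\,\tilde g_i$. This proves (a).

**The energies.** Let $g=\nabla f(y)$. Since $y\in\partial f^*(g)$ and $F^*=f^*-\frac12\|\cdot\|^2$, we have $y^+\in\partial F^*(g)$. Therefore
$$g\in\partial F(y^+),\qquad F(y^+)=f(y)-\tfrac12\|g\|^2 . \tag{7}$$
Direct conjugation gives
$$E^*_{u,y}(p-g,P)=F^*(p)+F(y^+)-\langle p,y^+\rangle+\tfrac u2\|P\|^2=\widehat G(y,p)+\tfrac u2\|P\|^2,$$
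which is (2). On the primal side, $\Phi_k=u_k\phi_k+\frac12\|W_k\|^2$, where
$$\phi_k=F(x_k^+)-F(x_\star)=f(x_k)-\tfrac12\|g_k\|^2-f_\star,\qquad W_k=Z_k-x_\star e^\top .$$
Use this formula also for $k=N$, and put $\Phi_{-1}=\frac12\|x_0-x_\star\|^2$.

**Primal dissipation.** Apply the subgradient inequality from (7) at $x_k^+$ against $x_{k-1}^+$ and $x_\star$, with weights $u_{k-1}$ and $a_k$. This gives
$$u_k\phi_k-u_{k-1}\phi_{k-1}\le u_k\langle g_k,x_k-\hat x_k\rangle+\langle g_k,W_{k-1}b_k\rangle-u_k\|g_k\|^2 .$$
The first term on the right is nonpositive, also for $k=0$ since $\hat x_0=x_0$. Because $W_k=W_{k-1}-g_kb_k^\top$, it follows that
$$\Phi_k-\Phi_{k-1}\le\big(\tfrac12\|b_k\|^2-u_k\big)\|g_k\|^2 .$$
The right side vanishes for $k<N$. For $k=N$ it is $-\frac12u_N\|g_N\|^2$, which gives $u_N(f(x_N)-f_\star)\le\Phi_{N-1}$.

**Dual dissipation.** Since $p_k=p_{k-1}+(a_{N-k}/u_{N-k})(\nabla f(y_k)-p_{k-1})$, Lemma 1 gives
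$$\frac{\widehat G(y_k,p_k)}{u_{N-k-1}}\le\frac{\widehat G(y_k,p_{k-1})}{u_{N-k}},\qquad 0\le k<N. \tag{8}$$
For $k=0$, we have $\|P_0\|^2=\|\nabla f(y_0)\|^2/u_N$, so (8) gives $\Gamma_0\le\Delta/u_N$.

For $1\le k\le N$, write $i=N-k$, $p=p_{k-1}$, $r=\nabla f_p(y_k)$ and $\bar r=\nabla f_p(y_{k-1})$. Cocoercivity gives
$$f_p(y_k)-f_p(y_{k-1})\le\langle r,y_k-y_{k-1}\rangle-\tfrac12\|r-\bar r\|^2 .$$
We have $\hat y_k=y_{k-1}-\bar r-P_{k-1}b_i$ and, by hypothesis, $\langle r,y_k-\hat y_k\rangle\le0$. Hence
$$\widehat G(y_k,p)-\widehat G(y_{k-1},p)\le\langle r,y_k-y_{k-1}+\bar r\rangle-\|r\|^2\le-\langle r,P_{k-1}b_i\rangle-\|r\|^2 .$$
Since $\|b_i\|^2=2u_i$,
$$\tfrac12\|P_k\|^2-\tfrac12\|P_{k-1}\|^2=\frac{\langle r,P_{k-1}b_i\rangle+\|r\|^2}{u_i}.$$
Together these give $\widehat G(y_k,p_{k-1})/u_i+\frac12\|P_k\|^2\le\Gamma_{k-1}$. For $k<N$, (8) then yields $\Gamma_k\le\Gamma_{k-1}$. For $k=N$, use $\widehat G\ge0$ and $\|P_N\|\ge\|p_N\|$, and note that $p_N=\nabla f(y_N)$ because $a_0=u_0$. ∎

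## B Proof of Theorem 3

Rescaling $f$ and its argument, with the corresponding changes to $\varepsilon$ and $\bar\Delta$, commutes with the method and preserves $\Lambda=L\bar\Delta^\nu/\varepsilon^{1+\nu}$. So assume $\bar\Delta=1$ and $\varepsilon=2^{1+1/s}$. Then $\eta=U=1$ and $L\le16\Lambda$. Call a trial *full* if it does not return in step 1. The positive constants $\kappa_1,\kappa_2$ below depend only on $\nu$, $s$ and $C$.

**Step 1: $u$ stays bounded below.** The accepted trials form a run of the dual scheme with $a_k=\tau u$. Since $D_\Psi(p',p)\le c$, the acceptance test bounds each summand of (4) by $1/t(u)-1/t(u')$. These bounds sum to at most $1$. Thus, at all times,
$$G(y,p)/u+\|p\|_*^s\le2 .$$
In particular, $\|p\|_*\le\varepsilon/2$. Every full trial therefore has $\|r\|_*\ge\varepsilon/2\ge1$, and step 2 is well defined.

Now append a full trial to the accepted ones, with zero gain. Then (4) and $s\le2\le1+1/\nu$ give
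$$G(\hat y,p')\le u'(2+c)\le u(2+C)\|r\|_*^{1+1/\nu}.$$
On the other hand, $\nabla f_{p'}(\hat y)=(1-\tau)r$. Minimizing the upper bound (5) for $f_{p'}$ gives
$$G(\hat y,p')\ge\tfrac\nu{1+\nu}L^{-1/\nu}\big(\|r\|_*/2\big)^{1+1/\nu}.$$
Hence every full trial satisfies
$$Lu^\nu\ge\kappa_1 . \tag{9}$$

**Step 2: small $\tau$ is accepted.** Write $t=t(u)$, $t'=t(u')$ and $\alpha=(1+\nu)/\sigma\in(0,1]$, so that $\gamma=1/(\nu+\alpha)$. The descent step has length
$$h=2uc/\|r\|_*=2u\tau C^{1/s}c^{1/\sigma}.$$
By (5), $f_{p'}(\hat y)-f_{p'}(y')\ge2u'c-Lh^{1+\nu}$. A full trial is therefore accepted if
$$Lh^{1+\nu}/u'\le c+1/t-1/t' .$$
Since $u'\ge u/2$, the left side is at most $8C^2Lu^\nu\tau^{1+\nu}c^\alpha$. Since $\tau\le t'-t\le1\le t$, the right side is at least
$$c+\frac\tau{2t^2}\ \ge\ c^\alpha\Big(\frac\tau{2t^2}\Big)^{1-\alpha}\ \ge\ \frac{c^\alpha\tau^{1-\alpha}}{2t^2}.$$
So $\tau\le(16C^2Lu^\nu t^2)^{-\gamma}$ suffices. The function $u^{\nu/2}t(u)^2$ is bounded on $(0,1]$. Hence, for large enough $\kappa_2$, acceptance is guaranteed whenever
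$$\tau\le\bar\tau(u):=(\kappa_2L)^{-\gamma}u^{-\beta},\qquad\beta=\nu\gamma/2\in(0,1).$$
By (9) and $u\le1$, we can enlarge $\kappa_2$ so that $\bar\tau(u)\le\frac12$ at every full trial.

**Step 3: counting.** We claim that every full trial has $\tau\ge\bar\tau(u)/2$. This is clear if $\tau=\frac12$. After a rejection, it follows from Step 2. After an acceptance, $\tau$ doubles or becomes $\frac12$, while $\bar\tau$ grows by a factor of at most $2^\beta\le2$. The claim follows by induction.

An accepted trial decreases $u^\beta$ by at least $\beta\tau u^\beta\ge\frac\beta2(\kappa_2L)^{-\gamma}$. Since $u^\beta$ starts at $1$, there are at most $A=\frac2\beta(\kappa_2L)^\gamma$ acceptances. A full trial preceded by $j$ rejections satisfies
$$\tfrac12(\kappa_2L)^{-\gamma}\le\tau\le2^{A-j-1},$$
so $j\le A+\gamma\log_2(\kappa_2L)$. The total number of trials is $O(1+L^\gamma)=O(1+\Lambda^\gamma)$. ∎

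## C Proof of Theorem 4

**The initial gap.** We have $\langle\mu,y\rangle=\sum_{i,j}\pi_{ij}(y_i+y_j)$. Minimizing each term of $f$ separately gives $f_\star\ge1-\sum\pi_{ij}\log(\pi_{ij}/K_{ij})$. Since $f(0)=1$ and $\pi_{ij}\le1$, it follows that $\Delta_K\le\log(1/K_{\min})$.

**The scaling step.** Let $w=\mu+p>0$ and $\rho=\rho(y)$. We claim
$$\rho(T_w(y))\le4w,\qquad f_p(y)-f_p(T_w(y))\ge\sum_i\frac{w_i(w_i-\rho_i)^2}{2(w_i+\rho_i)^2}. \tag{10}$$
The step multiplies entry $(i,j)$ by $z_iz_j$, where $z=2w/(w+\rho)\le2$. The new $i$th marginal is therefore at most $2z_i\rho_i\le4w_i$.

Next use $z_iz_j\le(z_i^2+z_j^2)/2$ and $\log z_i\ge1-1/z_i$. The change in $f_p$ is at most
$$\sum_i\Big(\frac{\rho_i(z_i^2-1)}2-\frac{w_i-\rho_i}2\Big)=-\sum_i\frac{w_i(w_i-\rho_i)^2}{2(w_i+\rho_i)^2}.$$
This proves (10). In particular, $f(y_0)-f_\star\le\Delta_K$, and $\rho(y_k)\le4w_k$ for all $k$.

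**The choice of $\Psi$.** Put $M=N+1$ and $\lambda=28/M\le1$. For $w=\mu+p>0$, define
$$\Psi(p)=\sum_i\mu_i\,\psi(w_i/\mu_i),\qquad\psi(z)=\int_1^z\max\{\log\zeta,-\lambda\}\,d\zeta\ \ge0,$$
and set $\Psi=\infty$ elsewhere. Then (Sinkhorn-G) is the dual scheme with
$$u_k=\frac{(N+1-k)(N+2-k)}{576},\qquad a_k=\frac n{288},\qquad \tau:=\frac{a_k}{u_{k-1}}=\frac2{n+1}.$$
The function $z\log z-z-\psi(z)$ has nondecreasing derivative, so it is convex. Consequently,
$$D_\Psi(p',p)\le\sum_i\Big(w_i'\log\frac{w_i'}{w_i}-w_i'+w_i\Big)\le\sum_i\frac{(w_i'-w_i)^2}{w_i}. \tag{11}$$

**Dissipation.** Fix $k$, and write $w=w_{k-1}$, $w'=w_k$, $\rho=\rho(\hat y_k)$ and $\chi=\sum_i(\rho_i-w_i)^2/w_i$. By (11), $D_\Psi(p_k,p_{k-1})\le\tau^2\chi$.

Each coordinate of $\hat y_k-y_{k-1}$ is at most $28/288$, so $\rho\le4e^{56/288}w\le5w$. The function $z\mapsto(z+\rho_i)^2/z$ is convex, and $w_i'$ lies between $w_i$ and $\rho_i$. Hence
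$$\frac{(w_i'+\rho_i)^2}{w_i'}\le\max\Big\{\frac{(w_i+\rho_i)^2}{w_i},\,4\rho_i\Big\}\le36w_i .$$
Since $w'-\rho=(1-\tau)(w-\rho)$, (10) gives $\delta_k\ge(1-\tau)^2\chi/72$. Also, as $n\ge2$,
$$\frac{\tau^2u_k}{(1-\tau)^2}=\frac n{144(n-1)}\le\frac1{72}.$$
So every summand of (4) is nonpositive. With $u_N=1/288$ and $u_0\ge M^2/576$, we conclude that
$$288\,G(y_N,p_N)+\Psi(p_N)\le576\Delta_K/M^2 . \tag{12}$$

**From energy to marginal error.** Now write $w=w_N$ and $\rho=\rho(y_N)$. The tangents to $\psi$ at $e^{\pm\lambda}$ are $\pm\lambda(z-1)-(e^{\pm\lambda}-1\mp\lambda)$. Since $\lambda\le1$, this gives $\psi(z)\ge\lambda|z-1|-\lambda^2$. Using $\sum_i\mu_i=2$ and (12),
$$\|w-\mu\|_1\le\frac{\Psi(p_N)}\lambda+2\lambda\le\frac{21\Delta_K+56}M .$$

The gain of one further scaling step cannot exceed $G(y_N,p_N)$. Thus (10), (12) and $\rho\le4w$ give
$$\sum_i\frac{(\rho_i-w_i)^2}{w_i}\le50\,G(y_N,p_N)\le\frac{100\Delta_K}{M^2}.$$
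Sum the inequality
$$|\rho_i-w_i|\le\frac M{16}\cdot\frac{(\rho_i-w_i)^2}{w_i}+\frac{4w_i}M$$
over $i$, and use $\sum_iw_i\le2+\|w-\mu\|_1$ and $M\ge28$. This gives
$$\|\rho-w\|_1\le\frac{7\Delta_K+8}M+\frac17\|w-\mu\|_1 .$$
Therefore
$$\|\rho-\mu\|_1\le\frac{7\Delta_K+8}M+\frac87\cdot\frac{21\Delta_K+56}M=\frac{31\Delta_K+72}M .\qquad∎$$
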